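Claude

*Autonomous unpublished manuscript*

PAPER

# Ensemble and Multiple Kernel Regressors: A Short Proof of the Comparison Theorem

**SUMMARY** Several kernels can be combined either by averaging the regressors they produce or by averaging the kernels themselves. Tanaka, Takebayashi, Takigawa, Imai and Kudo stated that, without noise, the first scheme is at least as accurate as the second on a subspace with an invariant metric. In this paper, we give a short proof of their inequality from one isometry and one orthogonal projector. It needs no Gram matrix, generalized inverse, matrix mean inequality or separability. We also show that the metric must be assumed invariant for the combined kernel as well as for the individual kernels. The original proof treats this as automatic, but a two-dimensional example shows that the theorem is false without it.

***key words:*** *kernel regression, ensemble kernel regressor, multiple kernel regressor, generalization error, invariant metric*

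## 1. Introduction

The accuracy of a kernel regressor depends on its kernel, and a common way to avoid committing to one kernel is to combine several. The ensemble kernel regressor fits each kernel separately and takes a convex combination of the results. The multiple kernel regressor takes the convex combination of the kernels first and fits once. Micchelli and Pontil [1] showed that choosing the kernel in the latter scheme is a convex problem. Cortes, Mohri and Rostamizadeh [2], and Tanaka and Imai [3], showed that training the components jointly with a quadratic penalty amounts to learning with the combined kernel.

Separately trained components are harder to assess, because each is optimal for a different norm. The invariant metric condition of [4], [5] addresses this difficulty. On its basis, Tanaka et al. compared the two regressors for equal weights in [6] and for arbitrary convex combinations in [7]. The main result of [7], its Theorem 6, says that the error of the ensemble kernel regressor does not exceed that of the multiple kernel regressor. Its proof bounds the former error by Aronszajn's sum theorem and a scaling lemma, expresses both sides through Gram matrices, and establishes an arithmetic-harmonic mean inequality for Moore-Penrose inverses. The last step can be shortened by a convexity argument of the kind used in [1], but the other steps then remain. We know of no simpler published proof.

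In this paper, we compare the two residuals directly, without evaluating either error. Under the invariance, the residual of the ensemble kernel regressor is the image of the other residual under a contraction. Our tool is the direct sum construction of Aronszajn [8], of which we prove the little that we need.

One qualification is unavoidable. Theorem 6 of [7] rests on Eqs. (33) and (34) of that paper, which are presented as consequences of its Eq. (30). They are not, and **with Eq. (30) as its only hypothesis the theorem is false** (Sect. 6.2). We therefore prove it with Eq. (33) included in the hypothesis, and more generally under Eq. (34) alone, which is all that the original proof takes from the invariance. The kernels, weights and training inputs are otherwise arbitrary, so every case in which the original argument is valid is covered.

## 2. Mathematical Preliminaries

In this section, we fix the notation and list the facts used later.

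**Definition 1:** [8] A Hilbert space $\mathcal H$ of real functions on a set $\mathcal D$ is a reproducing kernel Hilbert space (RKHS) with kernel $K$ if $K(\cdot,x)\in\mathcal H$ and

$$f(x)=\langle f,K(\cdot,x)\rangle_{\mathcal H} \tag{1}$$

for all $x\in\mathcal D$ and $f\in\mathcal H$.

Every symmetric non-negative definite function $K$ is the kernel of exactly one RKHS, written $\mathcal H_K$ [8]. The functions $K(\cdot,x)$ span a dense subspace of $\mathcal H_K$, since a function orthogonal to all of them vanishes by Eq. (1).

The adjoint of an operator $V$ is written $V^*$. A contraction is a linear operator of norm at most one. Orthogonal projectors and adjoints of linear isometries are contractions.

## 3. Formulation of the Two Regressors

Let $K_1,\dots,K_n$ be kernels on $\mathcal D$, and let

$$K_u=\sum_{p=1}^n\alpha_pK_p,\qquad \alpha_p>0,\quad \sum_{p=1}^n\alpha_p=1. \tag{2}$$

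The norms and inner products of $\mathcal H_{K_p}$ and $\mathcal H_{K_u}$ carry the subscripts $p$ and $u$. The true function $f$ belongs to $L=\bigcap_p\mathcal H_{K_p}$ and is observed without noise on $X=\{x_1,\dots,x_\ell\}\subset\mathcal D$.

For a kernel $K$, let $P_K$ be the orthogonal projector in $\mathcal H_K$ onto the span of $K(\cdot,x_1),\dots,K(\cdot,x_\ell)$. These functions need not be linearly independent. Following [7], the multiple and the ensemble kernel regressors are

$$\hat f_m=P_{K_u}f,\qquad \hat f_e=\sum_{p=1}^n\alpha_pP_{K_p}f. \tag{3}$$

The inclusion $\mathcal H_{K_p}\subset\mathcal H_{K_u}$, implicit here, is a by-product of Lemma 1 below.

## 4. Generalization Errors and the Known Result

The generalization errors compared in [7] are

$$E_m=\|f-\hat f_m\|_u^2,\qquad E_e=\|f-\hat f_e\|_u^2. \tag{4}$$

Three conditions appear in that comparison. The first [7, Eq. (30)] concerns an RKHS $\mathcal H_{K_S}\subset L$, with norm $\|\cdot\|_S$, such that

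$$\|f\|_S=\|f\|_1=\dots=\|f\|_n\qquad(f\in\mathcal H_{K_S}). \tag{5}$$

Then $K_p^c=K_p-K_S$ is a kernel, namely that of the orthogonal complement of $\mathcal H_{K_S}$ in $\mathcal H_{K_p}$. With $K^c=\sum_p\alpha_pK_p^c$, the second condition [7, Eq. (33)] is

$$\mathcal H_{K_S}\cap\mathcal H_{K^c}=\{0\}. \tag{6}$$

The third [7, Eq. (34)] is $\Delta(f)=0$, where

$$\Delta(f)=\sum_{p=1}^n\alpha_p\|f\|_p^2-\|f\|_u^2. \tag{7}$$

Theorem 6 of [7] asserts that $E_m-E_e\ge0$ for $f\in\mathcal H_{K_S}$. The argument there passes from Eq. (5) to Eq. (6), then to $\Delta(f)=0$, and then to the inequality. The first passage is invalid: a subspace that meets each $\mathcal H_{K_p^c}$ only in zero may still meet their sum nontrivially. For this reason we treat Eq. (6) as a hypothesis.

## 5. Analyses on the Two Regressors by an Isometry

Let $\mathcal W$ be the Hilbert space of tuples $g=(g_1,\dots,g_n)$ with $g_p\in\mathcal H_{K_p}$ and inner product

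$$\langle g,h\rangle_{\mathcal W}=\sum_{p=1}^n\alpha_p\langle g_p,h_p\rangle_p.$$

For $x\in\mathcal D$, put $k_x=(K_1(\cdot,x),\dots,K_n(\cdot,x))\in\mathcal W$. The following lemma is a standard form of Aronszajn's construction [8]; see also [9, Proposition 4.2] for a weighted direct sum.

**Lemma 1:** There is a linear isometry $V$ from $\mathcal H_{K_u}$ into $\mathcal W$ such that

$$VK_u(\cdot,x)=k_x,\qquad V^*g=\sum_{p=1}^n\alpha_pg_p \tag{8}$$

for all $x\in\mathcal D$ and $g\in\mathcal W$.

**Proof** By Eq. (1),

$$\langle k_x,k_y\rangle_{\mathcal W}=K_u(x,y)=\langle K_u(\cdot,x),K_u(\cdot,y)\rangle_u.$$

Hence $K_u(\cdot,x)\mapsto k_x$ extends by linearity and density to a well-defined isometry $V$. By Eq. (1) again,

$$(V^*g)(x)=\langle V^*g,K_u(\cdot,x)\rangle_u=\langle g,k_x\rangle_{\mathcal W}=\sum_{p=1}^n\alpha_pg_p(x).\qquad\square$$

We can now prove the comparison theorem.

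**Theorem 1:** Every $f\in L$ satisfies

$$E_e\le E_m+\Delta(f). \tag{9}$$

In particular, $E_m-E_e\ge0$ whenever $\Delta(f)=0$. Under Eqs. (5) and (6), this is the case for every $f\in\mathcal H_{K_S}$.

**Proof** Let $F=(f,\dots,f)\in\mathcal W$, and let $Q$ be the orthogonal projector in $\mathcal W$ given by $(Qg)_p=g_p-P_{K_p}g_p$. Lemma 1 gives $V^*F=f$ and $V^*QF=f-\hat f_e$. Moreover, $V\hat f_m$ is a linear combination of $k_{x_1},\dots,k_{x_\ell}$, each of which $Q$ sends to zero. Therefore,

$$f-\hat f_e=V^*Q\,(F-V\hat f_m). \tag{10}$$

Since $V^*Q$ is a contraction,

$$E_e\le\|F-V\hat f_m\|_{\mathcal W}^2=\|F\|_{\mathcal W}^2-2\langle f,\hat f_m\rangle_u+\|\hat f_m\|_u^2=E_m+\Delta(f).$$

For the last assertion, Eq. (6) lets us regard the orthogonal direct sum of $\mathcal H_{K_S}$ and $\mathcal H_{K^c}$ as a Hilbert space of functions, by adding the two components. Its kernel is $K_S+K^c=K_u$, so it is $\mathcal H_{K_u}$. Thus $\|f\|_u=\|f\|_S$ for $f\in\mathcal H_{K_S}$, and Eq. (5) gives $\Delta(f)=0$. $\square$

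Note that Eq. (9) is implicit in [7], and that the fact reproved in the last paragraph is known [5], [8]. Our contribution is the identity (10). Together with Lemma 1, it replaces all six lemmas of [7].

The proof of the main result is now complete. We add two consequences. The first explains the inequality and settles the case of equality.

**Corollary 1:** If $f\in L$ and $\Delta(f)=0$, then

$$f-\hat f_e=V^*QV\,(f-\hat f_m),\qquad E_m-E_e\ge\|\hat f_e-\hat f_m\|_u^2. \tag{11}$$

Hence $E_m=E_e$ if and only if $\hat f_m=\hat f_e$.

**Proof** Since $V^*F=f$, we have $\|F-Vf\|_{\mathcal W}^2=\Delta(f)=0$. Substituting $F=Vf$ in Eq. (10) gives the first formula. With $r_m=f-\hat f_m$ and $r_e=f-\hat f_e$, it yields

$$\langle r_e,r_m\rangle_u=\|QVr_m\|_{\mathcal W}^2\ge\|V^*QVr_m\|_u^2=E_e.$$

Hence $\|r_m-r_e\|_u^2=E_m-2\langle r_e,r_m\rangle_u+E_e\le E_m-E_e$. $\square$

The second gives a class of kernels for which Eq. (5) alone does suffice.

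**Corollary 2:** Suppose that Eq. (5) holds and that, for some $q$, every $K_q-K_p$ is a kernel. Then $E_m-E_e\ge0$ for every $f\in\mathcal H_{K_S}$.

**Proof** The function $K_q-K_u=\sum_p\alpha_p(K_q-K_p)$ is a kernel. The proof of Lemma 1 does not use $\sum_p\alpha_p=1$, so the lemma applies to the pair $K_u$, $K_q-K_u$ with weights $1,1$. Applying the resulting adjoint to $(f,0)$ gives $\|f\|_q\le\|f\|_u$. By Eq. (5), $\Delta(f)=\|f\|_q^2-\|f\|_u^2\le0$, and Eq. (9) applies. $\square$

This covers every finite family of the polynomial kernels $(1+xy)^p$, $x,y\in\mathbf R$, because $(1+xy)^q-(1+xy)^p$ is a polynomial in $xy$ with non-negative coefficients for $q\ge p$.

## 6. Numerical Examples

In this section, we illustrate Theorem 1 and show that Eq. (6) cannot simply be deleted from it. In both examples $\mathcal D=\mathbf R$, $K_S=1$ and $f=1$. There is one training input $x_1$, so that $P_Kf=K(\cdot,x_1)/K(x_1,x_1)$.

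### 6.1 Example for $\Delta(f)=0$

We take the setting of [7, Sect. 6]: $K_1=1+xy$, $K_2=(1+xy)^2$, $(\alpha_1,\alpha_2)=(2/3,1/3)$ and $X=\{1\}$. Here

$$\|a+bx+cx^2\|_u^2=a^2+\tfrac34b^2+3c^2,$$

and $f$ has norm one in all three spaces. The regressors are

$$\hat f_e=\frac{5+6x+x^2}{12},\qquad \hat f_m=\frac{3+4x+x^2}{8}.$$

Thus $E_e=79/144$, $E_m=90/144$ and $\|\hat f_e-\hat f_m\|_u^2=1/144$, in agreement with Theorem 1 and Corollary 1.

### 6.2 Counterexample under Eq. (5) Alone

Let

$$K_1(x,y)=1+(1+2x)(1+2y),\qquad K_2(x,y)=1+(2-x)(2-y). \tag{12}$$

Both RKHS's consist of the affine functions, with orthonormal bases $\{1,\,1+2x\}$ and $\{1,\,2-x\}$, respectively. A constant $a$ has norm $|a|$ in both, so Eq. (5) holds. The complements $\mathcal H_{K_1^c}$ and $\mathcal H_{K_2^c}$ are spanned by $1+2x$ and $2-x$. Neither contains a nonzero constant, but $(1+2x)+2(2-x)=5$, so Eq. (6) fails.

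Take $\alpha_1=\alpha_2=1/2$ and $X=\{0\}$. Then

$$K_u(x,y)=\frac{7+5xy}{2},\qquad \|a+bx\|_u^2=\frac27a^2+\frac25b^2.$$

Since $P_{K_1}f=1+x$ and $P_{K_2}f=1-2x/5$, we obtain $\hat f_e=1+3x/10$, whereas $\hat f_m=1=f$. Therefore,

$$E_m=0<\frac{9}{250}=E_e, \tag{13}$$

although $f\in\mathcal H_{K_S}$. This is consistent with Eq. (9), since $\Delta(f)=5/7$. The multiple kernel regressor recovers $f$ exactly, so no other choice of error norm would restore the inequality.

Requiring $\mathcal H_{K_S}$ to be all of $L$ does not restore it either. Add $K_3=1$ and use three equal weights. Then $L=\mathcal H_{K_S}$, Eq. (5) still holds, and $K_u=(8+5xy)/3$. We obtain $\hat f_m=1$ and $\hat f_e=1+x/5$, so that $E_m=0<3/125=E_e$.

## 7. Conclusion

In this paper, we derived the comparison theorem for the ensemble and the multiple kernel regressors from a single identity in a direct sum of RKHS's. When the metric is invariant for the individual kernels and for their combination, one residual is the image of the other under a contraction, which gives both the inequality and its case of equality. We also showed that invariance for the individual kernels alone is insufficient in general, and sufficient when one kernel dominates the others.
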